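# Believe It in Linear Space: Factorizing the Canonical Kripke Structure of a Belief Database

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A belief database records what users believe about data and about one another's beliefs. Gatterbauer, Balazinska, Khoussainova and Suciu showed that a consistent belief database with $m$ users and $n$ statements of depth at most $d$ is captured by a *canonical Kripke structure*, computable in time $O(m^d n)$. They named the storage overhead of this structure as their main open problem.

We show that the same structure can be computed in factorized form in deterministic time and space $O(N)$ on a word RAM, where $N\le m+(d+1)n$ is the length of the input. Its valuation and its accessibility relation each become a *chain* of four binary tables. Under set semantics, the original query translation therefore needs only additional equi-joins. We also determine the worst-case size of the valuation for every fixed chain length. It is $\Theta(N^2)$ for one table, $\Theta(N\log N)$ for two, $\Theta(N\log\log N/\log\log\log N)$ for three, and $\Theta(N)$ for four or more. The lower bounds hold for every Kripke structure that represents the database. All results concern static databases.

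## 1. INTRODUCTION

People who maintain a data collection together tend to accept most of its content and to dispute a small part. The *belief databases* of Gatterbauer et al. [8] build on this observation. Users state only what they want to add or contradict, and all other beliefs follow by default.

The main theorem of [8] (Theorem 17) encodes the resulting infinite theory in a finite *canonical Kripke structure* $K(D)$ and computes it in time $O(m^d n)$. Once $K(D)$ is stored in tables, a belief is retrieved by a sequence of equi-joins. The price is that each default belief is copied into every world that inherits it. The bound in [8] on the number of rows per annotation is $O(m^d)$ for $n\ge m$. Section 6.3 of that paper asks how to reduce this overhead, and suggests moving the default rule into a more complicated query translation.

String matching gives a partial answer. The frame of $K(D)$ is essentially an Aho–Corasick automaton [2], whose trie and failure links can be built in linear time [7]. That representation, however, also leaves the default rule to query time. Finding an edge or a belief requires searching for the nearest ancestor with some property, by recursion, negation or order comparisons.

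We show that the default rule can be applied entirely in advance, in linear time and space, so that retrieval still uses equi-joins alone. The contributions are the following.

- We illustrate the overhead on an example (Sect. 2) and define *chains* of tables (Sect. 3).
- We compute the valuation and the accessibility relation of $K(D)$ as chains of four tables in deterministic linear time (Sect. 4). The main tool is a three-table chain of linear size for the complement of any binary relation.
- We carry over the query translation under set semantics and obtain linear-time evaluation of fixed modal formulas. We then give tight size bounds for the valuation at every fixed chain length, which show that three tables do not suffice (Sect. 5).

Section 6 discusses earlier work and Sect. 7 concludes. The main proofs are in the appendix.

## 2. MOTIVATING EXAMPLE

Consider a database of animal sightings, as in [8]. It has $m$ sightings $t_1,\dots,t_m$ with distinct keys and $m$ curators. Curator $j$ rejects sighting $j$ and makes no other statement:
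$$D^{\mathrm{ex}}=\{\,t_j^+,\ \Box_j\,t_j^-\mid 1\le j\le m\,\}.$$
By default, each curator believes the other $m-1$ sightings. With 10,000 curators, the 20,000 statements thus produce about $10^8$ valuation rows, and as many edges.

A folklore trick compresses this instance. Arrange the indices in a square grid. Two indices differ exactly when their rows differ or their columns differ. One table links each curator to her row and her column. A second links each row to all other rows, and each column to all other columns. A third links rows and columns to their sightings. The join of the three tables gives exactly the inherited beliefs, and together they have fewer than 60,000 entries.

General databases are harder. A user may reject any set of tuples. Exceptions may be nested, as when Bob thinks that Alice accepts a sighting that she in fact rejects. Finally, a long belief path creates many states, and each of them can be given only constantly many rows on average.

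## 3. FORMAL SETUP

### 3.1 Belief databases

We use the model of [8]. The users are $U=\{1,\dots,m\}$. A *belief path* is a word over $U$ with no two equal adjacent letters. A *literal* is $t^+$ or $t^-$ for a tuple $t$. The literals $t^+$ and $t^-$ *conflict*, and so do $t^+$ and $t'^+$ for distinct tuples with the same key. Keys include the relation name.

A *world* $W$ is a set of literals. It is *consistent* if no two of them conflict. We write $W\models t^+$ if $t^+\in W$, and $W\models t^-$ if some literal of $W$ conflicts with $t^+$.

A *belief database* $D$ is a finite set of statements $\Box_w\lambda$, where $w$ is a belief path and $\lambda$ is a literal. Let $D_w=\{\lambda\mid\Box_w\lambda\in D\}$. We assume throughout that $D$ is *consistent*, meaning that every $D_w$ is.

**Definition 1 (Entailed worlds).** *Let $\bar D_\varepsilon=D_\varepsilon$, and for every belief path $i\cdot w$ let*
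$$\bar D_{i\cdot w}=D_{i\cdot w}\cup\{\lambda\in\bar D_w\mid \lambda\text{ conflicts with no literal of }D_{i\cdot w}\}.\tag{1}$$
*We write $D\models\Box_w\lambda$ if $\bar D_w\models\lambda$.*

By induction, every $\bar D_w$ is consistent. The *size* of $D$ is
$$N=m+\sum_{\Box_w\lambda\in D}(|w|+1).$$
We work on a word RAM with $\Theta(\log N)$-bit words. Tuples and keys are given by one-word integer identifiers, which radix sort renumbers consecutively in time $O(N)$.

### 3.2 Kripke structures

A rooted Kripke structure $K$ has finitely many states, a world $W_v$ at each state $v$, and an edge set $E_i$ for each user $i$. It satisfies $\Box_w\lambda$ if $W_v\models\lambda$ for every state $v$ reached from the root by a walk labelled $w$. We say that $K$ *represents* $D$ if its worlds are consistent and it satisfies exactly the statements that $D$ entails. The content of $K$ consists of two binary relations, its *valuation* and its *accessibility relation*:
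$$\mathit{Val}(K)=\{(v,\lambda)\mid\lambda\in W_v\},\qquad \mathit{Acc}(K)=\{(v,(i,v'))\mid(v,v')\in E_i\}.$$

**Definition 2 (Canonical Kripke structure [8]).** *Let $V$ consist of $\varepsilon$ and all prefixes of paths occurring in $D$. Let $dss(w)$ be the longest suffix of $w$ in $V$. The structure $K(D)$ has states $V$, root $\varepsilon$ and worlds $\bar D_v$. It has an $i$-edge from $v$ to $dss(v\cdot i)$ whenever $v$ does not end in $i$.*

### 3.3 Chains

**Definition 3 (Chain).** *A $k$-chain for a binary relation $M$ is a sequence $F_1,\dots,F_k$ of binary relations such that*
$$M(x,y)\iff\exists a_1\dots a_{k-1}\;F_1(x,a_1)\wedge F_2(a_1,a_2)\wedge\dots\wedge F_k(a_{k-1},y).$$
*Its size is $\sum_j|F_j|$.*

We use four operations without further comment. Reversing a chain transposes $M$. Prefixing an identity relation lengthens a chain. Applying a function to the second column of $M$ does not increase the size. Chains of equal length combine into a chain for the union of their relations, provided their intermediate values are kept disjoint, and their sizes add.

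### 3.4 Discussion

In [8], the theory $\bar D$ is the closure of $D$ under a default rule, and it is shown to be consistent. Recurrence (1) gives the same worlds. Indeed, every implicit literal at $i\cdot w$ comes from the consistent world $\bar D_w$, so only an explicit literal can block it. Definition 1 counts the "unstated" negative beliefs of [8] as entailed, as the Kripke semantics and the queries of that paper do.

A $k$-chain is a layered rectifier network, or OR-circuit, of depth $k$ [9]. A pair may be produced along several routes, so chains are evaluated under set semantics.

## 4. FACTORIZED KRIPKE STRUCTURE

We first treat one level of exceptions. Here $Z$ lists the exceptions, and the relation to be stored contains every other pair.

**Proposition 4 (Complements).** *Let $Z\subseteq R\times C$, where $R$ and $C$ are numbered consecutively from 0, and let $s=|R|+|C|+|Z|$. A 3-chain of size $O(s)$ for $(R\times C)\setminus Z$ can be computed in deterministic time $O(s)$. Its first relation has at most six pairs for each element of $R$.*

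The construction groups the elements of $R$ in four ways, which take the place of the rows and columns of Sect. 2. Three of the groupings are adapted to $Z$ by coloring hypergraphs. The constant bound on the first relation allows these chains to be stacked along a tree.

In a rooted tree, $u\preceq v$ means that $u$ is an ancestor of $v$, possibly $v$ itself. We write $dep(v)$ for the distance from the root to $v$.

**Definition 5 (Inheritance system).** *An inheritance system consists of a rooted tree $T$ and a set of items. Each item $x$ has a node $home(x)$ and a set $Stop(x)$ of pairwise incomparable proper descendants of $home(x)$. The item is* live *at $v$ if $home(x)\preceq v$ and no stop of $x$ is an ancestor of $v$. The* weight *of the system is*
$$\omega=|T|+\sum_x\Big(1+dep(home(x))+\sum_{\kappa\in Stop(x)}\big(dep(\kappa)-dep(home(x))\big)\Big).$$

**Proposition 6 (Inheritance).** *For every inheritance system, a 4-chain of size $O(\omega)$ for $\{(v,x)\mid x\text{ is live at }v\}$ can be computed in deterministic time $O(\omega)$.*

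We apply this to the tree on $V$ in which $u\preceq v$ means that $u$ is a suffix of $v$. For the valuation, the items are the statements of $D$. For the accessibility relation, the items are essentially the forward edges of $K(D)$. These can have quadratic weight. We show that the edges leaving states with a single forward edge are inherited only $O(N)$ times in total, and that the remaining edges have weight $O(N)$. This gives the main result.

**Theorem 7 (Factorized Kripke structure).** *Let $D$ be a consistent belief database of size $N$, with any number of users and any depth. Then 4-chains of size $O(N)$ for both $\mathit{Val}(K(D))$ and $\mathit{Acc}(K(D))$ can be computed in deterministic time $O(N)$.*

The chains define exactly $K(D)$, so they represent $D$ by [8, Theorem 17(1)]. The running time is $O(m+(d+1)n)$ in place of $O(m^d n)$. Some factorization is necessary for linear time, since the explicit structure for $D^{\mathrm{ex}}$ has size $\Theta(N^2)$.

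## 5. TRANSLATION

### 5.1 Relational representation and queries

Algorithm 1 of [8] translates belief conjunctive queries. The translated queries read the tables of ground tuples, an edge table and a valuation table. They ignore the flag that marks a belief as explicit, which serves only for updates. We keep the ground tuples and replace the other two tables by views:
$$\begin{aligned}
\mathsf E(v,i,v')&\ \text{:–}\ \mathsf E_1(v,a),\ \mathsf E_2(a,b),\ \mathsf E_3(b,c),\ \mathsf E_4(c,i,v')\\
\mathsf V(v,\mathit{tid},\mathit{key},\mathit{sign})&\ \text{:–}\ \mathsf V_1(v,a),\ \mathsf V_2(a,b),\ \mathsf V_3(b,c),\ \mathsf V_4(c,\mathit{tid},\mathit{key},\mathit{sign}).
\end{aligned}$$
Unfolding the views gives the following consequence of Theorem 7.

**Corollary 8 (Overhead).** *Every consistent belief database can be stored in $O(N)$ rows so that the query translation of [8] returns the same answer sets, with each edge or valuation atom replaced by four positive atoms.*

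If $n\ge m$ and the average depth of a statement is $\bar d$, this is $O(1+\bar d)$ rows per annotation, however many users there are.

### 5.2 Evaluation in linear time

Many questions can be answered without expanding the views. Consider formulas whose atoms say "the current world contains a literal from $\Lambda$", where $\Lambda$ is a listed set of literals of $D$. Both $t^+$ and $t^-$ can be written in this way. Allow Boolean connectives and two operators for each listed group $G\subseteq U$. The formula $\Box_G\psi$ says that $\psi$ holds after every edge labelled in $G$. The *common belief* formula $C_G\psi$ says that $\psi$ holds after every nonempty walk of such edges.

**Corollary 9 (Modal queries).** *The set of states of $K(D)$ that satisfy a formula with $g$ atoms and operators can be computed from $D$ in time $O(gN)$.*

*Proof.* Evaluate the formula bottom-up. The preimage of a set under a chain is found by scanning its tables from last to first. This handles atoms and, after complementation, $\Box_G$.

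For $C_G\psi$, view the accessibility chain as a directed graph. Identify each final value $(i,v')$ with the state $v'$ if $i\in G$, and delete it otherwise. This graph has $O(N)$ edges, and its walks between states correspond to the $G$-labelled walks of $K(D)$. A backward search finds the states with a nonempty walk to a state violating $\psi$. □

### 5.3 Space complexity

Could a shorter chain suffice, perhaps for another Kripke structure? For a database $D$, consider the smallest size of a $k$-chain for $\mathit{Val}(K)$ over *all* structures $K$ representing $D$, including those with several $i$-edges per state. Let $\sigma_k(N)$ be the maximum of this size over all consistent databases of size at most $N$. The number of users, the number of keys and the depth are unrestricted.

**Theorem 10 (Joins versus space).**
$$\sigma_1(N)=\Theta(N^2),\qquad\sigma_2(N)=\Theta(N\log N),\qquad\sigma_3(N)=\Theta\!\left(\frac{N\log\log N}{\log\log\log N}\right),$$
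*and $\sigma_k(N)=\Theta(N)$ for every fixed $k\ge4$. All upper bounds are attained with $K=K(D)$.*

Thus four is the least chain length for which Theorem 7 can hold. The lower bounds for one and two tables already hold for $D^{\mathrm{ex}}$. The bound for three tables uses databases of slowly growing depth.

### 5.4 Future Work

The construction is static, and we do not know whether chains of linear size can be maintained efficiently under updates. We have not optimized the constants, which are large, or run experiments. Theorem 10 concerns chains only and does not apply to views with other join patterns.

## 6. RELATED WORK

*Belief databases*, the structure $K(D)$, its correctness and the query translation are due to Gatterbauer et al. [8]. Our contribution is the factorization, its linear-time construction and the matching lower bounds.

In *string matching*, $V$ is the trie of Aho and Corasick [2], and the tree of Sect. 4 is the tree of their failure links. Dori and Landau [7] construct both in linear time over integer alphabets, and we use their algorithm. Inequality (3) below is the usual amortization of failure links. Simon [11] showed that the automaton of a single pattern has linearly many nontrivial edges, and our count of solitary links is an argument of that kind. For many patterns the number of such edges can be quadratic, as in Sect. 2.

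The closest work on *complements of sparse matrices* is by Kulikov, Mikhailin, Mokhov and Podolskii [10]. For an $n\times n$ matrix with $z=\Omega(n)$ zeros, they obtain circuits of size $O(z)$ over every commutative semigroup. The arXiv version constructs them in randomized time $O(z)$ or deterministic time $O(z+n\log^4n)$. These circuits use prefix sums and do not have constant depth. Like them, we split a matrix into blocks, separate its zeros, and treat a part with one short side by intervals. For OR-circuits, Proposition 4 achieves linear size, depth three and deterministic linear time together. It does not cover general semigroups.

The *interval decomposition* in Lemma 11 is standard in range searching [4], and multi-scale versions appear in [3]. The halving step in Lemma 12 is the greedy argument for large cuts. The $\Omega(n\log n)$ bound for the complement of the identity matrix at depth two is classical; see [9]. Our lower bounds for two and three tables use Bollobás's theorem on set pairs [5].

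For *queries with negation*, Abo Khamis et al. [1] use color coding to rewrite negated relations of bounded degree into positive queries. Brault-Baron [6] and Zhao et al. [12] study efficient evaluation of acyclic classes of such queries. These works analyze data complexity for a fixed query. Here the nesting of exceptions is part of the data, and one fixed pair of positive views serves every depth.

## 7. CONCLUSIONS

The canonical Kripke structure of a static, consistent belief database can be built in factorized form in linear time and space. Under set semantics, its edges and beliefs are then retrieved by equi-joins. Among chain representations, four tables are both sufficient and, in the worst case, necessary for linear size.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $m,\ n,\ d,\ N$ | number of users, number of statements, maximum depth, input size |
| $D_w,\ \bar D_w$ | explicit and entailed world at $w$ |
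| $V,\ dss(w)$ | states of $K(D)$, longest suffix of $w$ in $V$ |
| $\preceq,\ dep$ | ancestor order and depth in a tree |
| $\mathit{Val},\ \mathit{Acc}$ | valuation and accessibility relation |
| $\omega$ | weight of an inheritance system |
| $\sigma_k(N)$ | worst-case size of a $k$-chain for the valuation |

## B. PROOFS

Logarithms are binary. In an instance of size $s$, all sorting is radix sort on constant-length tuples of integers of magnitude $O(s)$. Grouping, renumbering and taking differences of $O(s)$ such tuples therefore takes time $O(s)$.

### B.1 Two auxiliary lemmas

**Lemma 11 (Intervals).** *Let $b\ge2$ and $h\ge1$ be integers. Let $M\subseteq\{0,\dots,p-1\}\times C$ be given as a union of $z$ sets $I\times\{c\}$, where each $I$ is an interval of length at most $b^h$. Then $M$ has a 2-chain of size $O(hz+hpb^2)$, computable within the same time bound.*

*Proof.* A *run of order $e$*, for $0\le e<h$, is an interval $[ab^e,a'b^e)$ with integers $0\le a<a'\le a+b$. Each point lies in at most $hb^2$ runs.

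Suppose that both ends of a nonempty half-open interval are multiples of $b^e$. If its length is at most $b^{e+1}$, it is a run of order $e$. Otherwise, cutting at most one such run from each end makes both ends multiples of $b^{e+1}$. Starting at $e=0$, this writes each $I$ as a union of at most $2h$ runs.

The first relation links each point to the runs containing it. The second links the runs used for $I\times\{c\}$ to $c$. □

We use the following special case.

**(∗)** *If $Z\subseteq R\times C$, $|R|+|C|+|Z|=O(s)$ and $\min(|R|,|C|)=O(s^{15/16})$, then a 2-chain of size $O(s)$ for $(R\times C)\setminus Z$ can be computed in time $O(s)$.*

To see this, take the smaller side as the $p$ points. The complement is a union of $O(s)$ intervals, found by sorting $Z$. Choose $h=32$ and $b=\max(2,\lceil p^{1/32}\rceil)$. Then $pb^2=O(p^{17/16})=O(s)$.

An edge of a vertex-colored hypergraph is *rainbow* if its vertices have distinct colors. Repeated edges are allowed and are counted separately.

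**Lemma 12 (Coloring).** *Consider a hypergraph with $p$ vertices whose edges have size at most $\tau$, where $\tau\ge2$, and total size $y$. A coloring with $q=\tau^2$ colors that leaves at most $y/\tau$ edges non-rainbow can be found deterministically*

*(a) in time $O(y+pq2^q)$, if $q$ bits fit in a word;*

*(b) in time $O((y+p)\log\tau)$, if $\tau$ is a power of two.*

*Proof.* (a) Color the vertices in order. Give $v$ the color that currently occurs in the fewest edges containing $v$. Each edge holds at most $\tau$ colors, so this color occurs in at most $\tau\deg(v)/q=\deg(v)/\tau$ of them. Every non-rainbow edge is counted at some step, so there are at most $y/\tau$ such edges.

To implement a step, keep the colors of each edge as a $q$-bit mask. Count how often each mask occurs among the edges at $v$, and then add up these counts for each color. This takes time $O(\deg(v)+q2^q)$.

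(b) Assign the color one bit at a time, in $2\log\tau$ rounds. Keep each edge divided into *parts*, consisting of the vertices that agree on all bits from earlier rounds. Within a round, visit the vertices in order. Give $v$ the bit used less often so far in this round, summed over the parts containing $v$. With two counters per part, a round takes time $O(y+p)$.

Count the pairs of vertices in a common part, summed over all edges. Charging each pair to its later vertex shows that a round at least halves this count. It starts at most $\tau y$ and so ends at most $y/\tau$. Every non-rainbow edge contributes to the final count. □

### B.2 Proof of Proposition 4

Let $M=(R\times C)\setminus Z$. If $s$ is below a suitable constant, we store $M$ after two identity relations. Otherwise set
$$B=\lfloor s^{1/4}\rfloor,\qquad\tau_1=\tau_2=\big\lfloor\tfrac13\sqrt{\log s}\big\rfloor,$$
and let $\tau_3$ be the largest power of two not exceeding $s^{1/16}$. We may assume that all these numbers are at least 2. The *$j$-block* of $r\in R$ is $\beta_j(r)=\lfloor r/B^j\rfloor$. We write $M$ as a union of six pieces.

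(1) *Groupings.* For a function $\pi$ on $R$ with $O(s^{15/16})$ values, let
$$M_\pi=\{(r,c)\in R\times C\mid\text{no }(r',c)\in Z\text{ has }\pi(r')=\pi(r)\}\subseteq M.$$
This relation is the graph of $\pi$ followed by the complement of $\{(\pi(r'),c)\mid(r',c)\in Z\}$ in $\pi(R)\times C$. By (∗), we obtain in time $O(s)$ a 3-chain for $M_\pi$ whose first relation is a function.

Take $M_{\beta_1}$ as the first piece, noting that $\beta_1$ has $O(s^{3/4})$ values. Put $H_1=\{(\beta_1(r),c)\mid(r,c)\in Z\}$. The following invariant holds for $j=1$:

> Every pair $(r,c)\in M$ not yet covered satisfies $(\beta_j(r),c)\in H_j$.

(2) *Stages $j=1,2,3$.* For a $(j+1)$-block $\gamma$ and $c\in C$, let
$$e(\gamma,c)=\{\beta\mid(\beta,c)\in H_j,\ \lfloor\beta/B\rfloor=\gamma\}.$$
The nonempty sets among these have total size $|H_j|$. Those of size at most $\tau_j$ form a hypergraph on the $O(s^{3/4})$ $j$-blocks. Let $\chi_j$ be its coloring from Lemma 12 with $\tau=\tau_j$.

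Call a nonempty $e(\gamma,c)$ *good* if it has size at most $\tau_j$ and is rainbow. Let $H_{j+1}$ consist of the pairs $(\gamma,c)$ for which $e(\gamma,c)$ is nonempty and not good. At most $|H_j|/\tau_j$ sets are too large, and at most $|H_j|/\tau_j$ of the others are non-rainbow. Hence $|H_{j+1}|\le2|H_j|/\tau_j$, which gives
$$|H_3|=O(s/\log s),\qquad|H_4|=O(s^{15/16}).$$
In stages 1 and 2 we use Lemma 12(a), with $2^q\le s^{1/9}$. In stage 3 we use Lemma 12(b). Each coloring takes time $O(s)$.

Stage $j$ adds the piece $M_{\pi_j}$, where
$$\pi_j(r)=\big(\beta_{j+1}(r),\ \chi_j(\beta_j(r)),\ r\bmod B^j\big).$$
This function has at most $(s/B^{j+1}+1)\,\tau_j^2B^j=O(s^{7/8})$ values, so step (1) applies.

(3) *Corrections.* Suppose that $(r,c)\in M\setminus M_{\pi_j}$ and that $\beta_j(r)$ belongs to a good set $e(\gamma,c)$. Then some $(r',c)\in Z$ has $\pi_j(r')=\pi_j(r)$. The pair $(r',c)$ determines $r$, because

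- $\gamma=\beta_{j+1}(r')$;
- $\beta_j(r)$ is the unique member of $e(\gamma,c)$ with color $\chi_j(\beta_j(r'))$;
- $r\equiv r'\pmod{B^j}$.

Each pair of $Z$ therefore yields at most one candidate $(r,c)$. By sorting, we list the candidates in time $O(s)$ and discard those outside $M$. Call the remaining set $X_j$. After adding $M_{\pi_j}$ and $X_j$, the invariant holds for $j+1$.

(4) *The remainder.* Let $C^*$ be the set of elements of $C$ occurring in $H_4$. All pairs still uncovered lie in $M\cap(R\times C^*)$. Since $|C^*|=O(s^{15/16})$, this relation has a 2-chain of size $O(s)$ by (∗), and we prefix the identity on $R$. The set $X_1\cup X_2\cup X_3$ has at most $3|Z|$ pairs, and we store it after two identities.

These two pieces and the four groupings have union $M$. Each has a 3-chain of size $O(s)$ whose first relation is a function. □

### B.3 Proof of Proposition 6

(1) *Local complements.* For an item $x$, let $S(x)$ consist of $home(x)$ and all nodes on the paths from there to the stops of $x$. This is a connected subtree with top node $home(x)$. The stops are leaves of $S(x)$, because they are incomparable. Hence $x$ is live at $v$ exactly when $v$ has an ancestor in $S(x)$ and the deepest such ancestor is not a stop of $x$. Also $\sum_x|S(x)|\le\omega$, and all these sets are found in time $O(\omega)$ by climbing from the stops.

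For each node $u$, define
$$\begin{aligned}
R_u&=\{u\}\cup\mathit{children}(u),\\
C_u&=\{x\mid u\in S(x)\setminus Stop(x)\},\\
Z_u&=\{(u',x)\mid u'\in\mathit{children}(u),\ x\in C_u,\ u'\in S(x)\},
\end{aligned}$$
and let $M_u=(R_u\times C_u)\setminus Z_u$. For $u\prec v$, let $r(u,v)$ be the child of $u$ on the path to $v$. Let $r(v,v)=v$.

For $u\preceq v$, we have $(r(u,v),x)\in M_u$ exactly when $u$ is the deepest ancestor of $v$ in $S(x)$ and is not a stop of $x$. Therefore
$$x\text{ is live at }v\iff\exists u\preceq v:\ (r(u,v),x)\in M_u.\tag{2}$$

The instances $(R_u,C_u,Z_u)$ have total size $O(\omega)$. Number each one locally and apply Proposition 4, using disjoint intermediate values. Let $F_3$ be the union of all second relations, and $F_4$ the union of all third relations. Let $A(u,v)$ be the set of at most six values that the first relation for $M_u$ pairs with $r(u,v)$. By (2), the items live at $v$ are exactly those reached through $F_3$ and $F_4$ from $\bigcup_{u\preceq v}A(u,v)$.

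(2) *Sharing ancestors.* Call a node an *anchor* if it is the root or the home of an item. Call it *marked* if it is an anchor or a stop. Let $\eta(v)$ be the deepest anchor among the ancestors of $v$, and $\mu(v)$ the deepest marked ancestor. The same items are live at $v$ and at $\mu(v)$, and $\eta(\mu(v))=\eta(v)$.

Create a value $up(g)$ for every anchor $g$ and a value $low(\kappa)$ for every marked node $\kappa$. Let $F_1$ link $v$ to $up(\eta(v))$ and to $low(\mu(v))$. Let $F_2$ link

- $up(g)$ to the members of $A(u,g)$ for all $u\prec g$;
- $low(\kappa)$ to the members of $A(u,\kappa)$ for all $u$ with $\eta(\kappa)\preceq u\preceq\kappa$.

For $u\prec\eta(v)$ we have $A(u,\eta(v))=A(u,\mu(v))$. So $F_1$ and $F_2$ lead from $v$ exactly to $\bigcup_{u\preceq\mu(v)}A(u,\mu(v))$, and $F_1,\dots,F_4$ is a chain for the required relation.

(3) *Size and time.* We have $|F_1|=2|T|$. An anchor $g$ contributes at most $6(dep(g)+1)$ pairs to $F_2$. Any other marked node $\kappa$ is a stop of some item $x$, and $home(x)\preceq\eta(\kappa)$. It thus contributes at most $6(dep(\kappa)-dep(home(x))+1)$ pairs. The total is $O(\omega)$, and climbing the corresponding paths lists these pairs in time $O(\omega)$. □

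### B.4 Proof of Theorem 7

Dori and Landau [7] compute, for words of total length $O(N)$ over an integer alphabet of size $O(N)$, the trie and its failure links in deterministic time $O(N)$. The failure link of a nonempty prefix points to its longest proper suffix in the trie. Applied to the paths of $D$, this gives $V$ and the tree $T$ in which $u\preceq v$ means that $u$ is a suffix of $v$. Here $|V|\le N$, and $dep(v)\le|v|$ is the number of nonempty suffixes of $v$ in $V$.

(1) *The valuation.* Each statement $\Box_u\lambda\in D$ is an item with home $u$. Its stops are the $\preceq$-minimal nodes $\kappa\succ u$ such that $D_\kappa$ contains $\lambda$ or a literal conflicting with $\lambda$.

Unrolling recurrence (1) shows that $\lambda\in\bar D_v$ exactly when some suffix $u$ of $v$ has $\lambda\in D_u$ and no longer suffix has an explicit conflicting literal. Taking the longest such $u$, we see that $\lambda\in\bar D_v$ exactly when an item with literal $\lambda$ is live at $v$. Moreover, the items live at a node have distinct literals, and these form a consistent set.

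A literal equals or conflicts with at most two members of a consistent set. Every item stopped at $\kappa$ is live at the parent of $\kappa$. Hence at most $2|D_\kappa|$ items stop at $\kappa$, and the weight is at most
$$|V|+\sum_u|D_u|(1+|u|)+\sum_\kappa2|D_\kappa|\,|\kappa|=O(N).$$

To find the stops, traverse $T$ depth-first. Keep the live positive items in an array indexed by key, and the live negative items in an array indexed by tuple. On entering $\kappa$, remove and record the items stopped by $D_\kappa$, and then insert the new items. Undo these changes on leaving $\kappa$. This takes time $O(N)$. Applying Proposition 6 and mapping items to their literals gives the chain for $\mathit{Val}(K(D))$.

(2) *The accessibility relation.* A *link* is a pair $(u,i)\in V\times U$ such that $u\cdot i\in V$ or $u=\varepsilon$. Its *target* is $u\cdot i$ if this is a state, and $\varepsilon$ otherwise. We regard the link as an item with home $u$. Its stops are the $\preceq$-minimal nodes $\kappa\succ u$ such that $\kappa\cdot i\in V$ or $\kappa$ ends in $i$.

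If $v$ ends in $i$, then so do all its ancestors other than $\varepsilon$, and no link with letter $i$ is live at $v$. Otherwise exactly one is live, namely the one whose home is deepest among the ancestors of $v$. Since $V$ is closed under prefixes, the nonempty suffixes of $v\cdot i$ in $V$ are the states $u\cdot i$ with $u\preceq v$. So the target of this live link is $dss(v\cdot i)$. Mapping live links to their letters and targets therefore gives $\mathit{Acc}(K(D))$.

A depth-first traversal that keeps the live link of each letter in an array finds all stops in time $O(N)$.

(2a) *An amortized bound.* Call $v\cdot i\in V$ an *extension* of $v$, and call a state *maximal* if it has no extension. Every nonempty maximal state occurs as a path in $D$, so the maximal states have total length at most $N$.

For an extension $v\cdot i$, let $miss(v,i)$ be the number of nodes $u\preceq v$ with $u\cdot i\notin V$. Then
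$$dep(v\cdot i)=dep(v)+1-miss(v,i).$$
Along the prefixes of a maximal state $w$, the values of $miss$ therefore sum to $|w|-dep(w)$. Every extension is a prefix of a maximal state, so
$$\sum_{v\cdot i\in V}miss(v,i)+\sum_{w\text{ maximal}}dep(w)\le N.\tag{3}$$

(2b) *Solitary links.* Call a link $(u,i)$ *solitary* if $u\ne\varepsilon$ and $u\cdot i$ is the only extension of $u$. Distinct solitary links have distinct homes. At a maximal state $v$, at most $dep(v)$ of them are live.

At any other state $v$, fix an extension $v\cdot j$. At most one live link has letter $j$. Every other live solitary link has a home $u\preceq v$ with $u\cdot j\notin V$. So at most $1+miss(v,j)$ solitary links are live at $v$.

By (3), there are $O(N)$ pairs of a state and a live solitary link. We list them top-down. For each $v$, copy the list of its parent, omit the links whose letter extends $v$, and add the solitary link of $v$ if there is one. Marking the letters that extend $v$ in an array makes each test take constant time. Each omission is charged to a different extension, so the total time is $O(N)$. We store this relation after three identities.

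(2c) *The other links.* We show that these form an inheritance system of weight $O(N)$.

First consider the homes. The links at $\varepsilon$ contribute $m$. A state $u\ne\varepsilon$ with $g\ge2$ extensions contributes
$$g(1+dep(u))\le2(g-1)(1+|u|).$$
Distinguish one extension of every nonmaximal state. From each undistinguished extension $u\cdot i$, follow distinguished extensions to a maximal state. This map is injective, and the state reached has length at least $1+|u|$. The homes thus contribute at most $m+2N$.

Next consider the stops. For given $\kappa$ and $i$, at most one link $(u,i)$ stops at $\kappa$. If $\kappa$ ends in $i$, then $u=\varepsilon$ and, by minimality, $\kappa$ is a child of the root. Such stops contribute at most $|V|$ in total. Otherwise $\kappa\cdot i\in V$, and all nodes strictly between $u$ and $\kappa$ are counted by $miss(\kappa,i)$. This stop contributes at most $1+miss(\kappa,i)$. By (3), the sum is $O(N)$.

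Proposition 6 now gives a 4-chain for these links in time $O(N)$. Its union with the chain from (2b) yields the chain for $\mathit{Acc}(K(D))$. □

### B.5 Proof of Theorem 10: upper bounds

The bound for $k=1$ holds because $K(D)$ has at most $N$ states and $N$ literals. For $k\ge4$, use Theorem 7 and prefix identities.

For the other cases, use the inheritance system of B.4(1) and number $T$ in preorder. Each subtree is then an interval.

(1) *Two tables.* An item $x$ is live on at most $1+|Stop(x)|$ intervals, giving $O(N)$ intervals in total. Lemma 11 with $b=2$ and $h=\lceil\log N\rceil$ gives size $O(N\log N)$.

(2) *Three tables.* Let $\theta=\lceil\sqrt{\log\log N}\,\rceil$, with $N$ large enough that $\theta\ge2$. Split the relation in equivalence (2) according to the depth of $u$.

For $dep(u)<\theta$, link each $v$ directly to the at most $6\theta$ values in the corresponding sets $A(u,v)$, and continue with $F_3,F_4$. This 3-chain has size $O(\theta N)$.

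For $dep(u)\ge\theta$, call a node *deep* if its depth is at least $\theta$. An item $x$ is paired with the subtrees rooted at the minimal deep nodes of $S(x)$, less the subtrees rooted at its deep stops. Each such minimal node is the home of $x$ or has a deep stop of $x$ in its subtree. At most $N/\theta$ statements lie at deep nodes, and each accounts for one home and at most two stops. This part of the relation therefore consists of $z=O(N/\theta)$ intervals.

Cut the preorder at all interval endpoints into $p\le2z+1$ *cells*. Put $b_0=1$ and $b_j=2^{\theta^{j-1}}$ for $j\ge1$. Let $J\ge1$ be least with $b_J\ge p$, so that
$$J=O(1+\log\log N/\log\theta).$$
Cutting from both ends, as in Lemma 11, divides each interval into at most two parts for each $0\le j<J$. A part for index $j$ consists of at most $b_{j+1}/b_j$ consecutive aligned blocks of $b_j$ cells.

For fixed $j$, apply Lemma 11 with these $\lceil p/b_j\rceil$ blocks as points, $b=2\lceil\sqrt{b_j}\,\rceil$ and $h=2\theta$. This is allowed because $b^h\ge b_{j+1}$. Since $b_j\le p$, the resulting 2-chain has size $O(\theta(z+p))=O(N)$. Prefix the function that sends each state to its block.

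The union of all these 3-chains has size $O((\theta+J)N)=O(N\log\log N/\log\log\log N)$. □

### B.6 Proof of Theorem 10: lower bounds

We use Bollobás's theorem [5] in the following form. If $P_1,\dots,P_r$ are sets of size at most $a$, if $Q_1,\dots,Q_r$ are sets of size at most $b$, and if $P_i\cap Q_j=\emptyset$ exactly when $i=j$, then $r\le\binom{a+b}{b}$.

Let $K$ represent $D$, and suppose that $\bar D_w$ contains $t^+$ or $t^-$. Then $K$ has a walk labelled $w$ from its root, since otherwise it would satisfy both $\Box_wt^+$ and $\Box_wt^-$. The worlds of $K$ are consistent, so the end $q$ of every such walk satisfies
$$t^+\in W_q\iff t^+\in\bar D_w.\tag{4}$$

(1) *All $k\ne3$.* The database $D^{\mathrm{ex}}$ has size $4m$. Take $m=\lfloor N/4\rfloor$. By (4), every structure representing it has distinct states $q_1,\dots,q_m$ with $t_j^+\in W_{q_i}$ exactly when $i\ne j$. This gives $\Omega(N^2)$ for $k=1$ and $\Omega(N)$ for every $k$.

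Given a 2-chain of size $S$, let $P_i$ be the set of intermediate values adjacent to $q_i$, and $Q_i$ the set of those adjacent to $t_i^+$. At least $m/2$ indices satisfy $|P_i|+|Q_i|\le2S/m$. Bollobás's theorem gives $m/2\le4^{2S/m}$, so $S=\Omega(N\log N)$.

(2) *The case $k=3$.* We nest $\ell\ge2$ levels of exceptions at widely separated scales, and force each resulting pattern of beliefs to occur at $\ell^2$ states.

(2a) *Parameters.* Put $\nu_\ell=1$. For $j=\ell,\dots,2$, let
$$f_j=8(8\nu_j)^{\ell^3},\qquad\nu_{j-1}=f_j\nu_j.$$
Let $f_1$ be any power of two with $f_1\ge8(8\nu_1)^{\ell^3}$, and put $L=f_1\nu_1$. The numbers $f_1>\dots>f_\ell$ are powers of two. Hence there are positive integers $g_1,\dots,g_\ell$ with $f_1=2g_1\cdots g_\ell$ and $f_j=g_j\cdots g_\ell$ for $j\ge2$.

(2b) *Users and paths.* The $f_1$ users are the vectors $(c_0,c_1,\dots,c_\ell)$ with $c_0\in\{0,1\}$ and $c_i\in\{1,\dots,g_i\}$ for $i\ge1$. Let $X$ be the set of doubly infinite sequences of users in which component 0 alternates and component $i$ repeats every $i$ steps, for $1\le i\le\ell$. The set $X$ is closed under shifts, and every finite segment of one of its members is a belief path.

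Write $x[j]=x(1-j)\cdots x(0)$, with $x[0]=\varepsilon$. The word $x[\ell]$ determines $x$. The words $x[j]$ with $j\le\ell$ form a tree under the suffix order, with $x[j]$ at *level* $j$.

The root has $f_1$ children. For $j\ge2$, extending $x[j-1]$ to the left leaves exactly the components $j,\dots,\ell$ of the new letter free. So every node at level $j-1$ has $f_j$ children. It follows that $|X|=L$, and that each node at level $j$ equals $x[j]$ for exactly $\nu_j$ sequences $x$.

(2c) *The database.* Take tuples $t_0$ and $t_{y,j}$, for $y\in X$ and $1\le j\le\ell$, all with distinct keys. Let $D$ consist of

- $\Box_{y[j-1]}\,t_{y,j}^+$ and $\Box_{y[j]}\,t_{y,j}^-$ for all $y$ and $j$;
- $t_{y,j}^-$ at the root for all $y$ and all $j\ge2$;
- $t_0^-$ at the root, and $\Box_{y[\ell+\ell^2]}\,t_0^+$ for all $y$.

This database is consistent and has size $\Theta(L\ell^2)$. For $p\ge\ell$, the world $\bar D_{x[p]}$ contains $t_{y,j}^+$ if
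$$x[j-1]=y[j-1]\quad\text{and}\quad x[j]\ne y[j],\tag{5}$$
and it contains $t_{y,j}^-$ otherwise.

(2d) *Many states.* Let $K$ represent $D$. For $x\in X$ and $\ell<p\le\ell+\ell^2$, let $u_{x,p}=x(1)\cdots x(\ell+\ell^2-p)$. The path $x[p]\cdot u_{x,p}$ equals $y[\ell+\ell^2]$ for a shift $y$ of $x$. Choose a walk from the root with this label, and let $q_{x,p}$ be its state after $p$ steps. By (4), the world of $q_{x,p}$ contains $t_{y,j}^+$ exactly when (5) holds.

These $L\ell^2$ states are distinct. For $x\ne x'$, the literal $t_{x',j}^+$ separates them, where $j$ is the first level at which $x$ and $x'$ differ. Suppose next that $q_{x,p'}=q_{x,p}$ with $p'<p$. Then a walk labelled $x[p']\cdot u_{x,p}$ reaches a world containing $t_0^+$. This label is a belief path shorter than $\ell+\ell^2$, so its entailed world contains $t_0^-$. That contradicts (4).

(2e) *Choosing a level.* Suppose that $\mathit{Val}(K)$ has a 3-chain $F_1,F_2,F_3$ of size at most $L\ell^3/4$. For each $x$, let $q_x$ be a state with the fewest $F_1$-pairs among the $\ell^2$ states $q_{x,p}$. Call a value $a$ a *neighbor* of $x$ if $(q_x,a)\in F_1$. There are at most $L\ell/4$ pairs of a sequence and a neighbor.

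Define the *level* of a neighbor $a$ as the largest $j\le\ell$ such that all sequences $x$ with neighbor $a$ have the same $x[j]$. By averaging, there is a $j\in\{1,\dots,\ell\}$ such that at most $L/4$ sequences have a neighbor of level $j-1$. Fix this $j$, and call the other sequences *free*.

If a neighbor $a$ leads through $F_2$ and $F_3$ to $t_{y,j}^+$, then every sequence with neighbor $a$ satisfies (5). So $a$ has level at least $j-1$. Consequently, a free sequence reaches literals $t_{y,j}^+$ only through neighbors of level at least $j$.

(2f) *Set pairs.* For each of the $L/\nu_j$ nodes $\beta$ at level $j$, define two sets.

- $P_\beta$ consists of the $F_2$-successors of all neighbors of level at least $j$ of sequences $x$ with $x[j]=\beta$.
- $Q_\beta$ is the set of $F_3$-predecessors of $t_{y,j}^+$, where $y$ is chosen among the $\nu_j$ sequences with $y[j]=\beta$ to make this set smallest.

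A neighbor of level at least $j$ belongs to only one $\beta$, so $\sum_\beta|P_\beta|\le|F_2|$. The choice of $y$ gives $\nu_j\sum_\beta|Q_\beta|\le|F_3|$. Each of the following conditions therefore fails for at most a quarter of the nodes $\beta$:
$$|P_\beta|\le\nu_j\ell^3,\qquad|Q_\beta|\le\ell^3,\qquad\beta=x[j]\text{ for some free }x.$$
Hence some node at level $j-1$ has at least $f_j/4$ children that satisfy all three.

For these children, (5) gives $P_\beta\cap Q_\beta=\emptyset$. For two distinct ones, (5) and step (2e) give $P_\beta\cap Q_{\beta'}\ne\emptyset$. By Bollobás's theorem,
$$\frac{f_j}{4}\le\binom{(\nu_j+1)\ell^3}{\ell^3}\le\big(e(\nu_j+1)\big)^{\ell^3}\le(8\nu_j)^{\ell^3}.$$
This contradicts $f_j\ge8(8\nu_j)^{\ell^3}$. Every 3-chain for $\mathit{Val}(K)$ thus has size greater than $L\ell^3/4$.

(2g) *Choosing $\ell$.* With the least permitted $f_1$ and with $\nu_0=L$, we have $8\nu_{j-1}\le(8\nu_j)^{\ell^3+2}$ for all $j$. So $\log\log L=O(\ell\log\ell)$.

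For a sufficiently small constant $c>0$ and all large $N$, this smallest database for $\ell=\lfloor c\log\log N/\log\log\log N\rfloor$ has size at most $N$. Double $f_1$, and hence $L$, for as long as the size stays at most $N$. At the end $L\ell^2=\Theta(N)$, and therefore
$$\sigma_3(N)=\Omega(N\ell)=\Omega\!\left(\frac{N\log\log N}{\log\log\log N}\right).\qquad\square$$
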